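# Sketching Reads from Their k-mers: A Rate-Distortion Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sketches used to align DNA reads, including min-hash, see a read only through its $k$-mers. Shomorony and Kamath showed that a sketch that records locations can estimate the overlap of two random length-$n$ reads to distortion $D$ with $O(\log^2(1/D))$ bits, far fewer than min-hash uses. We ask how well the best sketch of the $k$-mers can do, and find a phase transition at $k=2\log n$. Below it, the rate-distortion function is $\Theta(1/D)$, so one-bit min-hashes are order-optimal. Above it, $O(\log^2(1/D))$ bits suffice. We also resolve the critical window. With $\lambda=n^22^{-k}$, the optimal sketch size is
$$\min\{1/D,\ 1+\lambda+(\lambda^2/D)^{1/5}\}$$
up to logarithmic factors in $1/D$. In particular, it is $D^{-1/5+o(1)}$ at the threshold itself.

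## I. Introduction

Finding the overlapping pairs in a large collection of sequencing reads is expensive, so practical tools compare short sketches of the reads first. A common design has two stages. The read is reduced to its $k$-mers (its substrings of length $k$), and these are then compressed, usually with min-hashes [2]–[4].

Shomorony and Kamath [1] posed the design of such sketches as a rate-distortion problem. Two random reads of length $n$ share a fraction $\theta$ of their symbols. Each is compressed to $B$ bits, and $\theta$ must be estimated with mean squared error $D$. The min-hash scheme analyzed in [1] uses a number of bits proportional to $1/D$. Their locational hashing scheme, which records where certain substrings occur, uses $O(\log^2(1/D))$ bits. Their lower bound is $\Omega(\log(1/D))$.

This comparison does not say which stage of the usual design is responsible for the gap. Min-hash might be a poor way to compress $k$-mers, or the loss might already occur when the read is replaced by its $k$-mers. We therefore ask:

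*What is the rate-distortion function of sketches that depend on a read only through its $k$-mers?*

The answer is governed by $\lambda=n^22^{-k}$, which is about twice the expected number of repeats in a read.

- As $\lambda\to\infty$, every $k$-mer sketch needs $\Omega(1/D)$ bits. The obstacle is communication: for $k-\log n\to\infty$, the two $k$-mer sets still determine $\theta$ up to $o(1)$.
- As $\lambda\to0$, the performance of locational hashing is recovered.
- In between lie two further regimes. The cost is about $(\lambda^2/D)^{1/5}$ in one and about $\lambda$ in the other. Both are attained by a new sketch that summarizes the de Bruijn graph of the read.

The closest earlier lower bound is that of Pagh, Stöckel and Woodruff [5], who showed that min-wise hashing is essentially optimal for summarizing the intersection of *arbitrary* sets. Their bound does not transfer to the $k$-mer sets of overlapping reads. Indeed, for $k=3\log n$ such a set determines the read, and locational hashing does exponentially better. We are not aware of an earlier polynomial lower bound for $k$-mer sketches in the model of [1].

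The value $2\log n$ is the classical threshold for recovering a random sequence from its $k$-mers [7]–[9], [11]. From that literature we borrow Ukkonen's swap of interleaved repeats [7], the Poisson approximation of repeats [9], and the encoding of repeats as chords [10]. A failure of recovery is not enough for our purposes, because overlaps can be estimated without knowing the order of a read. Our main technical step shows that a read is statistically indistinguishable, through its $k$-mers, from a shorter read together with about $\lambda/\log\lambda$ *independent circular strings*. This is similar in spirit to contiguity results for random regular graphs [16], and the proof uses the spectrum of the random transposition walk [15]. It lets us embed the correlation testing problem of [6], a version of Gap-Hamming [23].

Other related work treats overlap detection from uncompressed reads [12], a lexicographic variant of min-hash [13], and hashes that preserve shifts [14].

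## II. Problem Setting

We use the source model of [1]. Fix $\theta_0\in(0,1)$. Let $\theta\in\{0\}\cup[\theta_0,1]$ be such that $\ell=\theta n$ is an integer. A string $X$ is drawn uniformly from $\{0,1\}^{2n-\ell}$. The reads $X_1$ and $X_2$ are its first and last $n$ symbols.

For a string $x$, let $\Gamma(x)$ be its set of $k$-mers. Its *spectrum* $\mathrm{Sp}(x)$ is the multiset of its $k$-mers, together with its first and last $(k-1)$-mers.

**Definition 1.** A *$k$-mer sketch* of size $B$ maps a read $x$ to a string in $\{0,1\}^B$ that depends only on $\mathrm{Sp}(x)$ and on public randomness $\omega$. A decoder maps the two sketches and $\omega$ to an estimate $\hat\theta$.

**Definition 2.** For a sequence $k=k(n)$, let $B_k(D)$ be the least $B$ such that, for all large $n$, some $k$-mer sketch of size $B$ and some decoder satisfy
$$\max_\theta E[(\hat\theta-\theta)^2]\le D .$$
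For $\lambda>0$, let $B_\lambda(D)$ denote this quantity for $k=\lceil\log(n^2/\lambda)\rceil$. For this choice, $\lambda/2<n^22^{-k}\le\lambda$.

The spectrum for a given $k$ determines the spectrum for every smaller $k$. Hence increasing $k$ cannot increase $B_k(D)$. Our lower bounds also allow the two reads to use different encoders.

**Notation.** Logarithms are binary, and $\mathrm{TV}$ is total variation distance. The positive constants $c,C,D_0$, and those implicit in $O(\cdot)$, depend only on $\theta_0$. The symbol $o(1)$ refers to $n\to\infty$ with the other parameters fixed, uniformly in $\theta$ and in the string lengths involved. Real intervals of positions are understood to contain only their integer points.

## III. Min-Hash-based Sketching

We first record that $O(1/D)$ bits always suffice. Both constructions are standard [17], [18].

**Proposition 1.** *Suppose $k\to\infty$ and $k=O(\log n)$. Then $B_k(D)\le C/D$. If $k-\log n\to\infty$, one-bit min-hashes of $\Gamma$ achieve this bound.*

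*Proof.* Suppose first that $k-\log n\to\infty$. The expected number of pairs of equal $k$-mers in $X$ is at most $2n^22^{-k}=o(n)$. So the Jaccard similarity $\mathcal J$ of $\Gamma(X_1)$ and $\Gamma(X_2)$ is within $o(1)$ of $\alpha=\theta/(2-\theta)$ in mean square.

Take $B$ independent min-hashes, and map each minimizer to one bit with an independent random function. Given $X$, corresponding bits of the two sketches agree independently with probability $(1+\mathcal J)/2$. This gives an estimate of $\mathcal J$ with mean squared error at most $1/B$, which we clip to $[0,1]$. The map $\alpha\mapsto2\alpha/(1+\alpha)$ is 2-Lipschitz there, so the distortion is at most $4/B+o(1)$.

In general, send the signs of $\sum_i(-1)^{x_i+x_{i+j}}$ for $j=1,\dots,B$. The spectrum determines them once $k>B$. Distinct terms are uncorrelated and have finite-range dependence. Along any sequence on which $\theta$ converges, the normalized sums of the two reads therefore converge to $B$ independent pairs of standard Gaussians with correlation $\theta$. The signs in such a pair differ with probability $\arccos(\theta)/\pi$. If a fraction $\phi$ of the signs differ, the estimate $\cos(\pi\phi)$ has distortion at most $\pi^2/(4B)+o(1)$. ∎

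## IV. Main Results

Our first result says that Proposition 1 cannot be improved below the threshold.

**Theorem 1.** *Suppose $k\to\infty$ and $2\log n-k\to\infty$. Then, for all $D\le D_0$,*
$$\frac cD\le B_k(D)\le\frac CD .$$

The second result describes the transition.

**Theorem 2.** *Let $\Phi(\lambda,D)=\min\{1/D,\ 1+\lambda+(\lambda^2/D)^{1/5}\}$. For all $\lambda>0$ and $D\le D_0$,*
$$\frac{c\,\Phi(\lambda,D)}{\log(1/D)}\le B_\lambda(D)\le C\,\Phi(\lambda,D)\log^2(1/D).$$
*The upper bound is achieved by sketches that depend only on the set $\Gamma$.*

Taking $\lambda=D$ and using monotonicity in $k$ gives $B_k(D)=O(\log^2(1/D))$ whenever $k-2\log n\to\infty$. The four regimes are as follows.

| Range of $\lambda$ | Sketch size, up to logarithmic factors |
|---|---|
| $\lambda\le D^{1/2}$ | $1$ |
| $D^{1/2}\le\lambda\le D^{-1/3}$ | $(\lambda^2/D)^{1/5}$ |
| $D^{-1/3}\le\lambda\le D^{-1}$ | $\lambda$ |
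| $\lambda\ge D^{-1}$ | $1/D$ |

The exponent $1/5$ has a simple origin. With about $1/\epsilon$ bits, a sketch can afford to describe every part of a read that is longer than $\epsilon n$. With probability of order $\lambda^2\epsilon^3$, a segment of length about $\epsilon n$, lying within about $\epsilon n$ of the end of the read, can be swapped with a distant segment without changing the spectrum. The swap moves $\theta$ by about $\epsilon$ and goes unnoticed. It therefore contributes $\lambda^2\epsilon^5$ to the distortion.

### A. Repeats as Chords

Fix $\lambda$ and let $k=\lceil\log(n^2/\lambda)\rceil$. For a linear or circular string, let $z_i$ be the $(k-1)$-mer at position $i$. A *chord* is a pair of positions $\{i,j\}$, more than $3k$ apart, such that $z_i=z_j$ and the symbols preceding $i$ and $j$ differ. Each eligible pair is a chord with probability $2^{-k}$. Positions on different strings count as far apart.

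We call a collection of strings *regular* if the following hold.

1. All chord endpoints are more than $3k$ from each other and from the ends of a linear string.
2. Each chord $\{i,j\}$ begins a run of coincidences $z_{i+d}=z_{j+d}$ for $0\le d\le d^*$, with $d^*\le k$. There are no other coincidences among the $(k-1)$-mers.

In the *independent model*, each pair of positions is a chord independently with probability $2^{-k}$. For a linear string, the next lemma is essentially in [9]. A proof is in Appendix A.

**Lemma 1.** *Fix $\delta>0$. Consider one or two independent uniform strings, linear or circular, each of length at least $\delta n$ and of total length at most $2n$. They are regular with probability $1-o(1)$. Their set of chords is within $o(1)$ in total variation of the independent model.*

### B. The Graph Sketch

We now describe the scheme behind Theorem 2 for $\lambda\le1/D$. Set
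$$g=\frac{\min\{\theta_0/4,\,1/10\}}{1+\lambda+(\lambda^2/D)^{1/5}},\qquad m_{\max}=\frac{C\ln(1/D)}{g}.$$
Then $5\lambda g\le1/2$, $\lambda^2g^5\le D$ and $1/g=O(1/D)$.

The public randomness has two parts. Each $(k-1)$-mer is declared a *marker* independently with probability $12\ln(1/D)/(gn)$. Each $k$-mer receives an independent uniform *fingerprint* in $\mathbb F_q$, where $q>6$ is a prime of size $D^{-O(1)}$ chosen below.

**Encoder.** Form the de Bruijn graph of $\Gamma(X_i)$, whose vertices are the $(k-1)$-mers and whose arcs are the $k$-mers. Call a vertex a *node* if it is a source, a sink, a marker, or has in-degree two. Let $G_i$ be the multigraph on the nodes with one edge for each walk from a node to the next node. This is a variant of the condensed graphs used in assembly [19].

The sketch lists $G_i$ and flags its markers. For each edge it also stores two numbers:

- its length, defined as its number of arcs divided by $n$ and rounded to a multiple of $\sqrt D/m_{\max}$;
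- the sum of the fingerprints of its arcs.

The encoder reports failure unless $G_i$ has one source, one sink and at most $m_{\max}$ edges. The sketch has $O(m_{\max}\log(1/D))=O(\Phi\log^2(1/D))$ bits.

**Decoder.** A walk in $G_i$ is *simple* if its interior nodes are distinct and are not markers. A *candidate* is a concatenation of one, two or three nonempty simple walks that starts and ends at markers. Its fingerprint is the sum of the fingerprints of its edges. Write $|S|$ for the total length of a set $S$ of edges.

1. Let $S_i$ be the set of edges of $G_i$ that lie on a candidate whose fingerprint equals that of some candidate in the other graph. If $S_1$ is empty or an encoder failed, output $0$.
2. Let $v$ be a node with more incoming than outgoing edges in $S_1$, if there is one. Let $R_1$ consist of the edges outside $S_1$ that either enter the sink, or lie on a walk from $v$ to the sink with no marker in its interior.
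3. Define $R_2$ from $G_2$ and $S_2$ in the same way, with all directions reversed.
4. Output $\hat\theta=|S_1|+\min\{|R_1|,g\}+\min\{|R_2|,g\}$, clipped to $[0,1]$.

## V. Proof of Main Results

We analyze the graph sketch, prove two converse bounds, and then combine them. The proofs of the lemmas are in the Appendix.

### A. Achievability

Let $I_1$ and $I_2$ be the intervals of positions in $X$ of the $(k-1)$-mers of the two reads. Let $I_0=I_1\cap I_2$.

A *chain* of length $j\ge1$ is a sequence of distinct oriented chords $(y_1,y_1'),\dots,(y_j,y_j')$ with $|y_{i+1}-y_i'|\le gn$ for all $i<j$. Here two orientations of one chord do not count as distinct. Call two positions *near* if they are within distance $gn$. For $\theta>0$, we call $X$ *exceptional* if one of the following holds.

- **(X1)** Some chain of length $j\ge2$ has $y_1$ near an end of $I_0$, and has $y_j'$ near one of $y_1,y_1',\dots,y_{j-1}',y_j$.
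- **(X2)** Some chord has one endpoint near each end of $I_0$, and a second chord has an endpoint near an end of $I_0$.

**Lemma 2.** *The string $X$ is exceptional with probability $O(\lambda^2g^3)+o(1)$. With probability $1-O(D)-o(1)$, all of the following hold.*

- *$X$ is regular, and its markers and chord endpoints are more than $3k$ from each other and from the ends of $I_1$ and $I_2$.*
- *Every interval of length $gn$ contains a marker.*
- *There are fewer than $m_{\max}-1$ markers and chord endpoints, and at most $D^{-2}$ chains.*

Assume the three listed properties.

**Structure of the graphs.** A chord with both endpoints in $I_i$ creates exactly one vertex of in-degree two. The two walks leaving that vertex share the run of coincidences and then separate. Thus $G_i$ is the interval $I_i$, divided at its markers and at the endpoints of such chords, with the two endpoints of each such chord glued together.

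A walk in $G_i$ is therefore a *route*: it moves to the right along $I_i$, and it may jump across a chord between two consecutive edges. Let $G_0$ be the graph obtained from $I_0$ in the same way.

**Fingerprints.** Cut $X$ at all markers and chord endpoints, and call the pieces between consecutive cuts *cells*. By regularity, each cell contains a $k$-mer that occurs nowhere else in $X$.

A simple walk uses each edge at most twice, so a candidate traverses each cell at most six times. Hence two candidates that traverse some cell a different number of times have equal fingerprints with probability $1/q$.

The jumps of a simple walk form a chain, if there are any. The walk is determined by these jumps and by its first and last edges. So there are at most $m_{\max}^2(1+D^{-2})$ simple walks, and $D^{-O(1)}$ candidates. We choose $q=D^{-O(1)}$ so large that, with probability $1-D$, candidates with equal fingerprints traverse the same cells. Assume this too.

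If $\theta=0$, the two reads share no cell, and the output is $0$. From now on let $\theta\ge\theta_0$.

**The matched part.** Let $S^*$ be the union of all routes within $I_0$ that start and end at markers. We claim that $S_1$ and $S_2$ each cover exactly $S^*$.

A matched candidate uses only cells that belong to both reads, so it lies in $S^*$. Conversely, take an edge of $G_0$ in $S^*$. Precede it by a shortest walk in $G_0$ from a marker, and follow it by a shortest walk in $G_0$ to a marker. Each nonempty piece is a simple walk in $G_0$. Passing to $G_i$ only subdivides these pieces at non-marker nodes that occupy a single position of $I_0$, so they remain simple. Their concatenation is a candidate in both $G_1$ and $G_2$, which proves the claim.

Let $p_1<p_2$ be the first and last markers in $I_0$. Clearly $S^*\supseteq[p_1,p_2]$. If $S^*$ contains a cell to the right of $p_2$, a route from that cell to a marker can be preceded by the straight run from $p_2$. So $S^*$ contains everything in between. The same holds to the left of $p_1$. Hence $S^*$ is an interval $[s,t]$ whose ends are nodes of $G_0$.

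Call the parts of $I_0$ before $s$ and after $t$ the *head* and the *tail*. Each has length at most $gn$. The total rounding error is $O(\sqrt D)$, so
$$|\hat\theta-\theta|\le2g+O(\sqrt D)+o(1).\tag{1}$$

**The two ends.** We show that if $X$ is not exceptional, then $R_1$ is exactly the tail. The mirror-image argument shows that $R_2$ is exactly the head. The term $2g$ in (1) then disappears.

Suppose first that $\{s,t\}$ is a chord. Then $S_1$ is a closed walk, and the node $v$ does not exist. Since (X2) fails, the tail is a single edge of $G_1$, namely the one entering the sink. So $R_1$ is the tail.

Otherwise $v$ is the node at $t$, and $R_1$ contains the tail. Suppose it contains another edge. That edge lies outside $Z=[p_2,\max I_1]$. So some route with no interior marker starts at $t$, leaves $Z$, and returns to $Z$. It must both leave and return by jumping, because it cannot pass through the marker $p_2$.

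List its jumps $(y_1,y_1'),(y_2,y_2'),\dots$, from one that leaves $Z$ to the first that returns. Each $y_{i+1}$ lies strictly to the right of $y_i'$ and is near it. There are two cases.

- If the chords are distinct, they form a chain of length $j\ge2$ with $y_1,y_j'\in Z$. This is (X1).
- Otherwise, let jump $j+1$ be the first to reuse a chord. Then $y_{j+1}$ is one of $y_1,y_1',\dots,y_j$, and it is near $y_j'$. We cannot have $j=1$, since that would give $y_2=y_1\in Z$ before the route has returned. So (X1) holds again.

Both cases contradict our assumption. Altogether,
$$E[(\hat\theta-\theta)^2]\le O(D)+O(g^2\cdot\lambda^2g^3)+o(1)=O(D)+o(1).$$
Running the scheme with $D/C$ in place of $D$ proves the upper bound of Theorem 2 for $\lambda\le1/D$. For $\lambda>1/D$ we have $\Phi=1/D$, and Proposition 1 applies.

### B. Lower Bound from Circular Strings

For the converse bounds, set
$$a=(1-\theta_0)/8,\qquad J=[(1-4a)n,\ (1-2a)n].$$
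Every $\ell\in J$ is an admissible overlap, and both $\ell$ and $n-\ell$ are at least $2an$.

For a linear string $U$ and a circular string $V$, let $\mathrm{Sp}(U)+\mathrm{Sp}(V)$ be obtained by adding the $|V|$ cyclic $k$-mers of $V$ to the multiset in $\mathrm{Sp}(U)$. The recorded ends are unchanged. The next lemma is the key step.

**Lemma 3.** *Let $\lambda\ge3$ and $36\ln\lambda/(a^2\lambda)\le\beta\le a/8$. Let $b_0=\lceil\beta n\rceil$, let $b$ be uniform on $[b_0,2b_0)$, and let $an\le L\le n$. Given $b$, draw independent uniform strings as follows: $U$ is linear of length $L$, $U'$ is linear of length $L-b$, and $V$ is circular of length $b$. Then, for all large $n$,*
$$\mathrm{TV}\big(\mathrm{Sp}(U),\ \mathrm{Sp}(U')+\mathrm{Sp}(V)\big)\le6\beta/a .$$

**Proposition 2.** *For $\lambda\ge C$ and $D\le D_0$, we have $B_\lambda(D)\ge c\min\{1/D,\ \lambda/\log\lambda\}$.*

*Proof.* Let $\gamma=a/1000$, $m=\lfloor\gamma a^2\lambda/(36\ln\lambda)\rfloor$ and $\beta=\gamma/m$. Lemma 3 applies to this $\beta$. Suppose a sketch of size $B$ achieves distortion $D$, and extend it arbitrarily to inputs that are not spectra of reads. We use it to test the correlation of two vectors $y,y'\in\{\pm1\}^m$, held by Alice and Bob.

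*The simulation.* The following are drawn independently and in public:

- $2m$ uniform circular strings $V_{i,\pm1}$, for $i\le m$, with independent lengths distributed as $b$ in Lemma 3;
- an integer $\ell_0$ uniform on $J$, and a uniform string $O$ of length $\ell_0$.

Alice draws a uniform string $P$ of length $n-\ell_0-\sum_i|V_{i,y_i}|$. Bob draws a uniform string $Q$ of length $n-\ell_0-\sum_i|V_{i,y_i'}|$. They apply the sketch to
$$A_1=\mathrm{Sp}(PO)+\sum_i\mathrm{Sp}(V_{i,y_i}),\qquad A_2=\mathrm{Sp}(OQ)+\sum_i\mathrm{Sp}(V_{i,y_i'}).$$
Put $\Delta=\sum_{i:\,y_i=y_i'}|V_{i,y_i}|$ and $\ell=\ell_0+\Delta$. For large $n$, any $m$ of the circles have total length at most $3\gamma n$.

We claim that, for all $y$ and $y'$, the triple $(\ell,A_1,A_2)$ is within $14\gamma/a=0.014$ in total variation of $(\ell,\mathrm{Sp}(X_1),\mathrm{Sp}(X_2))$ in the true model with $\ell$ uniform on $J$.

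First, we may take $\ell$ uniform on $J$ and independent of the circles, with $\ell_0=\ell-\Delta$. This changes the law by at most $\max\Delta/|J|\le2\gamma/a$. Given $\ell$, the strings then fall into three independent groups:

- $P$ and the circles used only by Alice, of total length $n-\ell$;
- $O$ and the shared circles, of total length $\ell$;
- $Q$ and the circles used only by Bob, of total length $n-\ell$.

Apply Lemma 3 once per circle, conditioning on the other circles that remain in its group. The linear strings always have length at least $an$. This replaces the summed spectrum of each group by the spectrum of one uniform linear string of the same total length. The total cost is at most $2m\cdot6\beta/a=12\gamma/a$.

Finally, the spectrum of a concatenation is determined by the spectra of its parts, since these include the ends. So $(A_1,A_2)$ and $(\mathrm{Sp}(X_1),\mathrm{Sp}(X_2))$ are the same function of the respective three spectra. This proves the claim. By Markov's inequality,
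$$\Pr\big(|\hat\theta-\ell/n|>10\sqrt D\big)\le0.024 .$$

*The test.* Let the pairs $(y_i,y_i')$ be i.i.d. with uniform marginals and with correlation either $0$ or
$$\rho=50\sqrt D/\gamma+100/\sqrt m .$$
Our assumptions on $\lambda$ and $D$ ensure $\rho\le1$. The two means of $\Delta/n$ differ by at least $\rho\gamma/2$, and its standard deviation is at most $2\gamma/\sqrt m$ in each case.

By Chebyshev's inequality, with probability at least $0.96$ the statistic $\hat\theta-\ell_0/n$ is within $10\sqrt D+20\gamma/\sqrt m<\rho\gamma/4$ of the correct mean. So a threshold test errs with probability at most $0.04$ under each hypothesis.

Let $M$ be Alice's sketch and let $W$ be all the public randomness. The test is a randomized function of $(M,y',W)$. By Pinsker's inequality, the divergence between the laws of this triple under correlations $\rho$ and $0$ is at least one bit. That divergence equals $I(M;y'|W)$ under correlation $\rho$.

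The strong data-processing inequality [20], [6] states that $I(M;y')\le\rho^2I(M;y)$ whenever $M-y-y'$ is a Markov chain and $(y,y')$ are such $\rho$-correlated vectors. Applying it given $W$ yields $1\le\rho^2B$. Hence $B\ge c\min\{1/D,m\}$. ∎

### C. Lower Bound from Swaps

**Proposition 3.** *If a $k$-mer sketch of size $B\ge1$ achieves distortion $D$ for $k=\lceil\log(n^2/\lambda)\rceil$ and all large $n$, then $B+\lambda\ge c(\lambda^2/D)^{1/5}$.*

*Proof.* Let $\epsilon=c_0/(B+\lambda)$, where $c_0\le a/1600$ is a small constant, and let $d=\lfloor\epsilon n\rfloor$. It suffices to show that $D\ge c\lambda^2\epsilon^5$.

*Patterns.* A *pattern* is a tuple $\pi=(i,u,w,t)$ with
$$i\in[an/2,an],\qquad u,w\in[d,4d],\qquad|u-w|\ge d,\qquad t\in[d,2d].$$
Put $j=n-t-w$. Let $E_\pi$ be the event that $\{i,j\}$ and $\{i+u,j+w\}$ are both chords of $X_1$. It has probability $4^{-k}$. Let $Z$ be the number of patterns that occur. Its mean $\mu$ is of order $\lambda^2\epsilon^3$.

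In the independent model, a given chord belongs to $O(d^2)$ patterns, and two distinct patterns share at most one chord. Therefore
$$E[Z(Z-1)]\le\mu\big(\mu+O(\lambda\epsilon^2)\big)\le0.05\mu$$
if $c_0$ is small enough. This gives $\Pr(Z=1)\ge0.95\mu$ in that model. By Lemma 1, in the true model,
$$E[Z\,\mathbf 1\{Z\ge2\}]=\mu-\Pr(Z=1)\le0.05\mu+o(1).\tag{2}$$

On $E_\pi$, exchange the segments of $X_1$ at positions $[i,i+u)$ and $[j,j+w)$. They begin with the same $(k-1)$-mer and are followed by the same $(k-1)$-mer, so the spectrum is unchanged [7]. The exchange is a bijection from $E_\pi$ to $E_{\pi'}$, where $\pi'=(i,w,u,t)$.

*Two indistinguishable overlaps.* Let $\mathcal S=[(1-4a)n,(1-3a)n]$. For $s\in\mathcal S$, consider the overlap $\ell(s,\pi)=s+w+t+1$, which belongs to $J$. The shared part of the reads is then $OT$. Here $T=X_1[j:n]$ has length at most $7d$, and $O$ consists of the preceding $s$ symbols.

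The exchange preserves $O$. So $(\mathrm{Sp}(X_1),O)$ has the same law given $E_\pi$ with overlap $\ell(s,\pi)$ as given $E_{\pi'}$ with overlap $\ell(s,\pi')$. These two overlaps differ by at least $d$.

Let $N$ be the sketch of $X_2$. For a uniform $X_2$, define
$$\iota_s=I\big(N;\ X_2[s+1:s+7d]\ \big|\ X_2[1:s],\omega\big).$$
The chain rule gives $\sum_s\iota_s\le7dB$. So the average of $\delta_s=\sqrt{\iota_s/2}$ over $\mathcal S$ is at most $2\sqrt{\epsilon B/a}\le0.05$.

Conditioning on $E_\pi$ leaves $X_2$ uniform, because every constraint in $E_\pi$ involves a different symbol outside the overlap. Given $X_1$ and $\omega$, the sketch $N$ has the law of the sketch of a uniform read that begins with $OT$. By Pinsker's inequality, replacing this by the law for a uniform read that begins with $O$ costs at most $\delta_s$ in total variation. After this replacement, the decoder's input has the same law in the two situations.

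Let $F$ be the event $|n\hat\theta-\ell|\ge d/2$, where $\ell$ is the true overlap. No estimate is within less than $d/2$ of both overlaps, so
$$\Pr_{\ell(s,\pi)}(F\mid E_\pi)+\Pr_{\ell(s,\pi')}(F\mid E_{\pi'})\ge1-2\delta_s .$$
Summing over $s$ and $\pi$ gives
$$\sum_{\ell\in J}\sum_\pi\Pr_\ell(F\cap E_\pi)\ge0.45\,|\mathcal S|\,\mu .$$
We also have $\mathbf 1_F\ge\sum_\pi\mathbf 1_{F\cap E_\pi}-Z\,\mathbf 1\{Z\ge2\}$ and $|J|=(2+o(1))|\mathcal S|$. With (2), it follows that some $\ell\in J$ has $\Pr_\ell(F)\ge0.1\mu$ for large $n$. Hence $D\ge(d/2n)^2\cdot0.1\mu\ge c\lambda^2\epsilon^5$. ∎

### D. Combining the Bounds

For Theorem 1, choose $\lambda\ge C$ with $\lambda/\log\lambda\ge1/D$. Eventually $k\le\lceil\log(n^2/\lambda)\rceil$, so Proposition 2 gives $B_k(D)\ge B_\lambda(D)\ge c/D$. The upper bound is Proposition 1.

For the lower bound in Theorem 2, write $B=B_\lambda(D)$ and $\Psi=(\lambda^2/D)^{1/5}$. We have $B\ge1$, since an empty sketch has distortion at least $1/4$. Let $c$ be the constant in Proposition 3.

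If $\lambda\le c\Psi/2$, that proposition gives $B\ge c\Psi/2$, and so $\Phi=O(B)$. Otherwise $\Phi=O(\min\{1/D,1+\lambda\})$. This is $O(B)$ for bounded $\lambda$. For larger $\lambda$ it is $O(B\log(1/D))$, by Proposition 2 and the monotonicity of $\lambda/\log\lambda$. ∎

## VI. Discussion

The gap between min-hash and locational hashing has different causes on the two sides of $k=2\log n$. For shorter $k$-mers, it is incurred as soon as the read is replaced by its spectrum, and no later compression can repair it. For longer $k$-mers, it is due to min-hash alone, and the graph sketch removes it without using anything beyond $\Gamma$.

The critical window is close to practical parameters. The four-letter analogue of $\lambda$ is $n^24^{-k}$. For $k=16$, it runs from about $0.02$ to about $2$ as $n$ runs from $10^4$ to $10^5$. Our theorems, however, concern uniform, binary, error-free reads, and we have not treated noise.

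Two further questions remain open. The bounds in Theorem 2 differ by a factor of order $\log^3(1/D)$. Also, our decoder runs in time polynomial in $1/D$, whereas time linear in the sketch size would be preferable.

## Appendix

### A. Proof of Lemma 1

We use the Chen–Stein theorem [21] in the following form. Suppose each indicator $\xi_e$ is independent of the family of indicators outside a neighborhood $\mathcal N_e\ni e$. Then the joint law is within $O(b_1+b_2)$ in total variation of independent indicators with the same means, where
$$b_1=\sum_e\sum_{e'\in\mathcal N_e}E\xi_e\,E\xi_{e'},\qquad b_2=\sum_e\sum_{e'\in\mathcal N_e\setminus\{e\}}E[\xi_e\xi_{e'}].$$

The event that $e=\{i,j\}$ is a chord consists of $k$ equations over $\mathbb F_2$ between two disjoint windows of $k$ symbols. Let $\mathcal N_e$ contain the pairs with a window that meets a window of $e$. Then $b_1=O(n^3k4^{-k})=o(1)$.

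We check that $E[\xi_e\xi_{e'}]\le4^{-k}$ for $e'\ne e$, which gives $b_2\le b_1$. If one window of $e'$ meets neither window of $e$, the two events are independent. Otherwise $e'=\{i+d,j+d'\}$ with $|d|,|d'|<k$, and there are two cases.

- If $d=d'$, one chord requires a mismatch where the other requires a match, so the probability is zero.
- If $d\ne d'$, the equations form two matchings, with different offsets, between two disjoint intervals. Their union has no cycle. So the $2k$ equations are linearly independent, and the probability is $4^{-k}$.

There are $O(nk)$ ineligible pairs. In the independent model, none of them is a chord with probability $1-o(1)$. This proves the total variation bound.

Condition 1 of regularity fails with probability $O(k/n)$ in the independent model. For condition 2, any two distinct positions satisfy $z_i=z_j$ with probability $2^{1-k}$. So with probability $1-o(1)$, no coincidence involves two positions within $3k$ of each other, or a position within $3k$ of an end. Also, with probability $1-O(n^24^{-k})$, no word of length $2k-1$ is repeated. On these events, sliding a coincidence to the left reaches a chord within $k$ steps. ∎

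### B. Proof of Lemma 2

A regular string has $O(k)$ positions with repeated $(k-1)$-mers per chord. With probability $1-o(1)$, none of these is a marker. So by Lemma 1, at a cost of $o(1)$, we may assume that the chords follow the independent model and that positions are marked independently of the chords and of each other. The separation requirements then fail with probability $O(k/n)$, where the implicit constant may depend on $\lambda$ and $D$.

Divide the positions into at most $7/g$ blocks of length $\lfloor gn/3\rfloor$. Each block lacks a marker with probability $D^4+o(1)$. Hence every interval of length $gn$ contains a marker with probability $1-O(D)-o(1)$.

The numbers of markers and of chords are binomial, with means $O(\ln(1/D)/g)$. A Chernoff bound shows that the bound involving $m_{\max}$ fails with probability at most $D$, if the constant in $m_{\max}$ is large enough.

To count chains, note that each $y_i'$ has at most $2n$ choices and each $y_{i+1}$ has at most $2gn+1$. So the expected number of chains of length $j$ with $y_1$ in a given set of $\kappa n$ positions is at most
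$$2\kappa\lambda\,(5\lambda g)^{j-1}.$$
Taking $\kappa=2$ and summing over $j$ gives at most $8\lambda\le8/D$. By Markov's inequality, there are more than $D^{-2}$ chains with probability at most $8D$.

For (X1) we have $\kappa=O(g)$, and $y_j'$ has only $O(jgn)$ choices in place of $2n$. Its probability is therefore at most
$$\sum_{j\ge2}O(\lambda g)\,(5\lambda g)^{j-1}\,O(jg)=O(\lambda^2g^3).$$
The probability of (X2) is $O(\lambda g^2\cdot\lambda g)$. ∎

### C. Proof of Lemma 3

We first compare one circular string with two, and then cut the longer circle open.

**Step 1: A common probability space.** Let $\sigma\in S_L$ and $x\in\{0,1\}^L$ be uniform and independent. Reading $x$ along the cycles of $\sigma$ gives a collection of circular strings. Let
$$w_i=(x_i,x_{\sigma(i)},\dots,x_{\sigma^{k-1}(i)}),\qquad w=(w_1,\dots,w_L).$$
Let $z_i$ and $z_i'$ be the first and last $k-1$ symbols of $w_i$.

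The vector $w$ determines $x$. A permutation $\sigma'$ produces the same $w$ from $x$ exactly when $z_{\sigma'(i)}=z_i'$ for all $i$. So, given $w$, the permutation $\sigma$ is uniform on a coset $H\sigma$, where
$$H=\{h\in S_L:\ z_{h(i)}=z_i\text{ for all }i\}.$$

Let $u$ be the density, relative to the uniform law on $S_L$, of a uniform $L$-cycle. Let $v$ be the density of a uniform permutation of cycle type $(L-b,b)$, with $b$ random as in the lemma. Thus $u=L$ on $L$-cycles, and $v=b(L-b)/b_0\le2L$ on permutations of type $(L-b,b)$. The class function $f=u-v$ satisfies
$$|f|\le2L,\qquad E|f|\le2,\qquad Ef^2\le4L .$$
Let $P_u$ and $P_v$ be the laws of $w$ when $\sigma$ has density $u$ and $v$. Their densities are $\bar u=E[u|w]$ and $\bar v=E[v|w]$. With $\bar f=\bar u-\bar v$,
$$E\bar f^{\,2}=E[f(\sigma)f(h\sigma)],\qquad h\text{ uniform on }H.\tag{3}$$

**Step 2: Reduction to random transpositions.** Fix $\sigma$ with $f(\sigma)\ne0$. Its cycles have length at least $\beta n$, so Lemma 1 applies.

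On the regular event, $H$ is generated by the disjoint transpositions $\tau_d=(\sigma^d(i)\ \ \sigma^d(j))$, where $\{i,j\}$ ranges over the chords and $0\le d\le d^*$. A uniform $h$ contains each of them independently with probability $1/2$. For $d<d^*$ we have $\sigma\tau_d=\tau_{d+1}\sigma$, and so
$$\tau_d(h\sigma)\tau_d=(h\tau_d\tau_{d+1})\sigma .$$
Thus toggling both $\tau_d$ and $\tau_{d+1}$ in $h$ does not change the cycle type of $h\sigma$. It follows that $h\sigma$ is conjugate to $h'\sigma$, where $h'$ contains the transposition $(i\ j)$ for exactly those chords that contribute an odd number of factors to $h$. Each chord has this property independently with probability $1/2$.

By Lemma 1, $h'$ is within $o(1)$ in total variation of a product $\tau$ of a Poisson number of independent uniform transpositions. (These are disjoint with probability $1-o(1)$.) The Poisson mean is
$$t=\binom L2 2^{-k-1}\ge a^2\lambda/9$$
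for large $n$. Using $|f|\le2L$ and $E|f|\le2$ in (3), we obtain
$$E\bar f^{\,2}=E[f(\sigma)f(\tau\sigma)]+o(L).\tag{4}$$

**Step 3: Characters.** Expand $f=\sum_\mu\hat f(\mu)\chi_\mu$ in the irreducible characters of $S_L$, indexed by the partitions $\mu$ of $L$. By [15], multiplication by a uniform transposition acts on $\chi_\mu$ with eigenvalue
$$r_\mu=\frac1{L(L-1)}\sum_i\mu_i(\mu_i-2i+1)\le\frac{\mu_1-1}{L-1}.$$
The expectation on the right of (4) therefore equals $\sum_\mu\hat f(\mu)^2e^{-t(1-r_\mu)}$.

We claim that $\hat f(\mu)=0$ whenever $L-\mu_1<b_0$. By Young's rule [22], $\chi_\mu$ is a linear combination of permutation characters of shapes $\nu$ with $\nu_1\ge\mu_1$. Such a character counts the ordered set partitions with block sizes $\nu$ whose blocks are all fixed by $\sigma$. Suppose every cycle of $\sigma$ has length at least $b_0>L-\nu_1$. Then the count is $1$ for $\nu=(L)$ and $0$ for every other $\nu$. So $\chi_\mu$ takes a single value on the supports of $u$ and $v$. Since $Ef=0$, the claim follows.

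Every remaining $\mu$ has $1-r_\mu\ge b_0/L\ge\beta$. Since $t\beta\ge4\ln\lambda$,
$$E\bar f^{\,2}\le e^{-t\beta}Ef^2+o(L)\le4L\lambda^{-4}+o(L).\tag{5}$$

**Step 4: From (5) to total variation.** Let $\eta=\lambda^{-2}$. Since $E\bar u=1$, the event $\bar u\ge\eta L$ has probability at most $1/(\eta L)$. Using $\bar f^{\,+}\le\bar u$ and the Cauchy–Schwarz inequality,
$$\mathrm{TV}(P_u,P_v)=E\bar f^{\,+}\le P_u(\bar u<\eta L)+\sqrt{\frac{E\bar f^{\,2}}{\eta L}}.\tag{6}$$
By (5), the last term is at most $2/\lambda+o(1)$.

For the first term, note that $\bar u/L$ is the fraction of $H\sigma$ that consists of $L$-cycles. Under $P_u$, on the regular event, Step 2 identifies it with the probability that $h'\sigma$ is an $L$-cycle. This probability is $1$ if there are no chords.

Suppose there are $r\ge1$ chords. Label their endpoints $1,\dots,2r$ at random, subject to the chords being $\{1,2\},\{3,4\},\dots$. Let $H_r\le S_{2r}$ be generated by these $r$ transpositions, and let $\pi$ be the cyclic order that $\sigma$ induces on the endpoints. The permutation $h'\sigma$ is a single cycle exactly when $h'\pi$ is. So $\bar u/L$ is the fraction of the coset $H_r\pi$ that consists of $2r$-cycles.

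In the independent model, given $r$ and given that the endpoints are distinct, $\pi$ is a uniform $2r$-cycle. The cosets in which the fraction is below $\eta$ contain at most $\eta(2r)!$ of the $(2r-1)!$ full cycles. So the conditional probability of such a coset is at most $2r\eta$. Since $Er\le\lambda/2$, the first term in (6) is at most $\lambda\eta+o(1)$. We conclude that
$$\mathrm{TV}(P_u,P_v)\le3/\lambda+o(1)\le3\beta+o(1).$$

**Step 5: Cutting.** Cut the cycle containing position $1$ just before that position. The resulting linear string begins with $z_1$ and ends with $z_{\sigma^{-(k-1)}(1)}$. The cut removes the $k$-mers at $\sigma^{-1}(1),\dots,\sigma^{-(k-1)}(1)$.

Under both $P_u$ and $P_v$, with probability $1-o(1)$, no $(k-1)$-mer within $k$ steps of position $1$ is repeated. In that case these positions can be found from $w$ alone, because $\sigma^{-1}(i)$ is the unique $j$ with $z_j'=z_i$. So a single function of $w$ returns the spectrum after the cut, with probability $1-o(1)$ under both laws.

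Under $P_u$, the spectrum after the cut has the law of $\mathrm{Sp}(U)$. Under $P_v$, given $b$ and given that position $1$ lies on the long cycle, it has the law of $\mathrm{Sp}(U')+\mathrm{Sp}(V)$ for that $b$. Position $1$ lies on the short cycle with probability at most $2b_0/L\le2\beta/a+o(1)$.

The distance in the lemma is therefore at most $3\beta+2\beta/a+o(1)$, which is at most $6\beta/a$ for large $n$. ∎
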